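# ON THE ORDER OF THE REMAINDER IN THE ASYMPTOTIC LINEARITY OF L-ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study $L$-estimates with integral or functional coefficients, the sampled distribution being restricted only by integrability conditions involving the score function. For scores which are locally monotone up to a Lipschitz term, and for a class of smooth scores which may oscillate, we find necessary and sufficient conditions for the remainder in the linear representation to be $\mathcal O_P(r_n)$. Here $r_n$ may be $1/n$ or any slower regularly varying sequence of negative index. For these scores, no linear approximation attains a better rate of this kind than the usual one corrected by an explicit constant. The theorem of Hönschová and Rublík is a special case of the sufficiency statements. For smooth scores we also obtain a normal limit law in the critical case, whose scale is $\sqrt{\log n}/n$ for the Cauchy distribution and the score $6u(1-u)$.

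Keywords: $L$-estimates, asymptotic linearity, heavy tails, necessary and sufficient conditions.

## 1. Assumptions and main results

Let $X_n^{(1)}\le\dots\le X_n^{(n)}$ be the ordered values of independent observations $X_1,\dots,X_n$ with distribution function $F$, and let $Q(u)=\inf\{x:F(x)\ge u\}$. We consider

$$L_n=\sum_{i=1}^n c_{ni}X_n^{(i)},\qquad c_{ni}=\int_{(i-1)/n}^{i/n}J(u)\,du\quad\text{or}\quad c_{ni}=\frac1nJ\Big(\frac i{n+1}\Big),\tag{1}$$

and call these the integral and the functional case. Our purpose is to determine how closely $L_n$ can be approximated by a sum of independent variables. The distribution may have atoms or gaps, and it need not have a mean. Write

$$\tau(u)=u(1-u),\qquad \theta(u)=\log\frac u{1-u},\qquad I_k=\{u:k\le\theta(u)<k+1\},\quad k\in\mathbb Z.$$

The first two conditions below are assumed throughout. The third is used only for a converse.

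(A1) $J$ is right-continuous and has finite variation on compact subintervals of $(0,1)$.

(A2) The integrals $\int(1+|Q|)|J|\,du$, $\int\tau|J|\,dQ$ and $\int\tau(1+|Q|)\,|dJ|$ over $(0,1)$ are finite.

(A3) $J=J_1+J_2$, where $J_2$ is Lipschitz and vanishes near $0$ and $1$, and each point of $[0,1]$ has a neighbourhood in which $J_1$ is monotone.

For instance, (A3) holds if $J$ is piecewise Lipschitz on compact subintervals, with jumps allowed, and is monotone near each endpoint. Put

$$\mu=\int_0^1JQ\,du,\qquad \psi(x)=\int_{\{0<F(y)<1\}}\big(F(y)-1\{x\le y\}\big)J(F(y))\,dy,$$

$$R_n=L_n-\mu-\frac1n\sum_{i=1}^n\psi(X_i).\tag{2}$$

A *rate* is a positive sequence $r_n$ such that $\inf nr_n>0$ and $r_m/r_n$ is bounded away from $0$ and $\infty$ for $n\le m\le2n$. Besides $R_n=\mathcal O_P(r_n)$ we study the weaker property

$$L_n-\sum_{i=1}^nh_n(X_i)=\mathcal O_P(r_n)\quad\text{for some Borel functions }h_n.\tag{3}$$

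The answer involves three deterministic quantities. Let $\sigma_n(s)=\sqrt{\tau(s)/n}$ and $S_n=\{s:n\tau(s)\ge4\}$. The first quantity is

$$v_n=\Big(\sum_ka_{nk}^2\Big)^{1/2},\qquad a_{nk}=\int_{I_k\cap S_n}\sigma_n(s)\,|dJ|\big([s-\sigma_n(s),s+\sigma_n(s)]\big)\,dQ(s).$$

The second measures the effect of the extreme observations. For integers $n>c\ge2$ let $D=[1/(cn),c/n]$. Let $D'=(0,c/n]$ in the integral case and $D'=D$ in the functional case, and put

$$\varepsilon_n(c)=dQ(D)\int_{D'}\tau\,|dJ|+dQ(1-D)\int_{1-D'}\tau\,|dJ|.$$

The third is a centering constant. In the integral case let $u_n=u$. In the functional case let $u_n=i/n$ for $\frac i{n+1}<u\le\frac{i+1}{n+1}$, $i=0,\dots,n$. Put

$$d_n=\int_0^1(u-u_n)Q(u)\,dJ(u),$$

so that $d_n=0$ in the integral case. With $G_n$ the empirical distribution function of $n$ independent uniform variables on $(0,1)$, define

$$K_n(u,s)=\begin{cases}(G_n(s)-u_n)_+,&u>s,\\ (u_n-G_n(s))_+,&u\le s,\end{cases}$$

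$$\kappa_n(u,s)=u_n1\{u\le s<1/n\}+(1-u_n)1\{1-1/n<s<u\}.$$

Finally, let $\mathcal N_n=\{(u,s):s\in S_n,\ |u-s|\le\tau(s)/8\}$ and

$$b_n=d_n-\iint\big(1_{\mathcal N_n}EK_n+\kappa_n\big)\,dJ(u)\,dQ(s).$$

Note that $EK_n$ is a finite binomial sum which depends on neither $J$ nor $F$.

**THEOREM 1.** *Let (A1) and (A2) hold, let $r_n$ be a rate, and consider either case of (1).*

(I) *If*

$$v_n+\varepsilon_n(c)=\mathcal O(r_n)\quad\text{for every integer }c\ge2,\tag{4}$$

*then $R_n=b_n+\mathcal O_P(r_n)$.*

(II) *If also (A3) holds, then (3) and (4) are equivalent. Consequently, $R_n=\mathcal O_P(r_n)$ if and only if (4) holds and $b_n=\mathcal O(r_n)$.*

For smooth scores the centering is simpler and monotonicity is not needed. We use the following conditions, in which $C$ is a constant.

(A4) $J$ is locally absolutely continuous and $|J'|\le g$ almost everywhere. Here $g$ is positive and continuous, $g(u)\le Cg(s)$ for $|\theta(u)-\theta(s)|\le1$, and for $s\le1/2$

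$$\int_0^sug(u)\,du\le Cs^2g(s),\qquad \int_0^sug(1-u)\,du\le Cs^2g(1-s).$$

(A5) $J$ is continuously differentiable, $\liminf_{|k|\to\infty}\sup_{I_k}|J'|/g>0$, and

$$|J'(u)-J'(s)|\le Cg(s)|u-s|/\tau(s)\quad\text{for }|u-s|\le\tau(s)/8.$$

Nonconstant polynomials satisfy both conditions with a suitable $g$. Behaviour such as $J'(u)=u^\gamma\sin(\log u)$ near $0$, with $\gamma>-2$, is also allowed. Let $\nu_n$ be the signed measure $J'\,dQ$ restricted to $[1/n,1-1/n]$, and put

$$\alpha_k=\int_{I_k}\tau g\,dQ,\qquad \beta_n=nd_n-\frac12\int\tau\,d\nu_n,\qquad V_n^2=\frac12\iint(\min\{s,t\}-st)^2\,d\nu_n(s)\,d\nu_n(t).$$

**THEOREM 2.** *Let (A1), (A2) and (A4) hold, and consider either case of (1).*

(I) *If $\sum\alpha_k<\infty$, then $R_n=d_n+\mathcal O_P(1/n)$.*

(II) *Assume (A5), and let the rate $r_n$ be regularly varying with negative index. Then (3) holds if and only if*

$$V_n+\alpha_{\lfloor\log n\rfloor}+\alpha_{-\lfloor\log n\rfloor}=\mathcal O(nr_n).\tag{5}$$

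*In that case $R_n=\beta_n/n+\mathcal O_P(r_n)$. Consequently, $R_n=\mathcal O_P(r_n)$ if and only if (5) holds and $\beta_n=\mathcal O(nr_n)$.*

(III) *Assume (A5). If $\sup\alpha_k<\infty$ and $V_n\to\infty$, then $(nR_n-\beta_n)/V_n\to N(0,1)$ in distribution.*

Thus, under (A4) and (A5), the remainder is $\mathcal O_P(1/n)$ exactly when the three sequences $\alpha_k$, $\beta_n$ and $V_n$ are bounded.

As an illustration take $J(u)=6u(1-u)$ and $F$ symmetric about zero. Reflection about $1/2$ gives $b_n=\beta_n=0$ in both cases of (1). Say that $R_n$ has exact order $\rho_n$ if, for every rate, $R_n=\mathcal O_P(r_n)$ is equivalent to $\rho_n=\mathcal O(r_n)$. For locally absolutely continuous $Q$ we obtain the following.

* If $Q'\asymp\tau^{\delta-3}$ with $0<\delta<1$, then $v_n\asymp\varepsilon_n(c)\asymp n^{-\delta}$, and this is the exact order.
* If $Q'\asymp\tau^{-2}(\log(1/\tau))^{-p}$ with $p\ge0$, then $\varepsilon_n(c)=\mathcal O(1/n)$ and the exact order is $v_n\asymp n^{-1}\big(\sum_{1\le k\le\log n}k^{-2p}\big)^{1/2}$. Hence $R_n=\mathcal O_P(1/n)$ if and only if $p>1/2$.
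* For the standard Cauchy law, the density of $\tau J'\,dQ$ in the variable $\theta$ tends to $\mp6/\pi$ as $\theta\to\pm\infty$. Formula (6) below gives $V_n^2\sim72\pi^{-2}\log n$, so $nR_n/\sqrt{\log n}\to N(0,72/\pi^2)$ in distribution.

The closest earlier result is Theorem 1 of Hönschová and Rublík [7], which extended the representations of Jurečková and Sen [8, Chapter 4] to further non-integrable distributions. In [7] the function $F$ is continuous and strictly increasing on its supporting interval. The score satisfies $|J'|\le g$ and $|J|\le\tau g$ with $g(u)=Cu^{\gamma_d}(1-u)^{\gamma_D}$, $\gamma_d,\gamma_D>-2$. It is also assumed there that $\int\tau^{1-\eta}g\,dQ<\infty$ for some $\eta>0$, which forces $\alpha_k$ to decay geometrically and excludes all three examples above.

These bounds imply (A2) and (A4) even with $\eta=0$, so Theorem 2(I) contains the first assertion of that theorem. Its second assertion follows by inserting the tail bounds of [7] into

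$$|d_n|\le\int_0^1\min\{1/n,2\tau\}\,|Q|\,g\,du.$$

When $\gamma_d,\gamma_D>-1$, Fubini's theorem shows that this is $\mathcal O(1/n)$ without those tail bounds.

The classical differential approach to $L$-estimates is described by Serfling [10]. Govindarajulu and Mason [6] obtained representations with remainder $o_P(n^{-1/2})$, and Chen and Shao [2] used linearization for Lipschitz scores and finite variance to derive Berry–Esseen bounds. Necessary and sufficient conditions are known for first-order limit theorems: see Mason and Shorack [9] for $L$-statistics, and Beare and Kaji [1] for the integrated quantile process. The nearest converse at the order $1/n$ known to us is due to Giné and Zinn [5]. They showed that stochastic boundedness of $n^{-1}\sum_{i\ne j}h(X_i,X_j)$ forces a symmetric kernel $h$ to be degenerate and square integrable. This bears on linear $J$, for which $L_n$ is a statistic of degree two.

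The contribution of the present paper is a characterization of the attainable rates under (A3), or under (A4) and (A5), which is valid against all linear approximations. No converse is claimed for scores outside these two classes.

## 2. Proofs

We take $X_i=Q(U_i)$ with independent uniform $U_i$, whose empirical distribution function is $G_n$. Constants $C$ may change from line to line and do not depend on $n$. Constants $C_c$ may depend on $c$. Arguments given near $0$ apply near $1$ after replacing $u,s,u_n,G_n$ by $1-u,1-s,1-u_n,1-G_n$. We use that $\tau\asymp e^{-|k|}$ on $I_k$, and the elementary relations

$$\min\{s,t\}-st=\sqrt{\tau(s)\tau(t)}\,e^{-|\theta(s)-\theta(t)|/2},\tag{6}$$

$$|u-u_n|\le\min\{1/n,u,1-u\}.\tag{7}$$

In the integral case the first lemma is a form of the usual integration by parts formula, and the same kernel appears in [1, Lemma 2.4].

**LEMMA 1.** *The kernel $K_n(u,s)$ vanishes unless $u$ lies between $s$ and $G_n(s)$. Almost surely*

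$$R_n=d_n-\iint K_n(u,s)\,dJ(u)\,dQ(s),\tag{8}$$

*and the integral converges absolutely.*

*Proof.* Let $\chi(u,s)=1\{G_n(s)<u\}-1\{s<u\}$. If $u\in(\frac{i-1}n,\frac in]$, then $u_n\in[\frac{i-1}n,\frac in]$. Since $nG_n(s)$ is an integer, it follows that

$$K_n=(u_n-G_n(s))\chi,\tag{9}$$

which gives the first statement. For $s<\min U_i$ we have $K_n\le2u1\{u\le s\}$, and a symmetric bound holds for $s\ge\max U_i$. For the remaining $s$ the kernel is bounded and has compact support in $(0,1)^2$. Hence (A2) gives absolute convergence.

Let $Q_n$ be the empirical quantile function. The measure $dQ$ is the image under $F$ of Lebesgue measure on $\{0<F<1\}$. Therefore $Q_n(u)-Q(u)=\int\chi(u,s)\,dQ(s)$, with an integrand of constant sign. In the integral case, Fubini's theorem and (A2) yield

$$L_n-\mu=-\int\!\!\int_s^{G_n(s)}J(t)\,dt\,dQ(s),\qquad \frac1n\sum\psi(X_i)=-\int(G_n(s)-s)J(s)\,dQ(s).$$

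Subtracting, and writing $J(t)-J(s)$ as an integral of $dJ$, we get $R_n=-\iint(u-G_n(s))\chi\,dJ\,dQ$. This is (8).

The $i$th functional coefficient exceeds the integral one by $\int_{((i-1)/n,i/n]}(u-u_n)\,dJ(u)$. Passing to the functional case therefore adds

$$\int(u-u_n)Q_n\,dJ=d_n+\iint(u-u_n)\chi\,dJ\,dQ,$$

and (8) follows from (9). $\square$

For an integer $c\ge8$ and $n\ge4c$, let $\Omega_n(c)$ be the event that all $U_i$ lie in $(1/(cn),1-1/(cn))$ and that $|G_n(s)-s|\le\tau(s)/8$ for $c/n\le s\le1-c/n$. The next lemma collects known facts. For (I) and (II) compare [11]. Part (III) rests on the tensorization of maximal correlation [12].

**LEMMA 2.** (I) *$P(\Omega_n(c))\ge1-C/c$.*

(II) *If $n\tau(s)\ge1/2$, then $P(|G_n(s)-s|\ge x\sigma_n(s))\le2e^{2-x}$ for $x\ge0$.*

(III) *Let $s\le t$, and let $Y$, $Y'$ be square integrable functions of $G_n$ restricted to $(0,s]$ and $[t,1)$ respectively. Then*

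$$|\operatorname{Cov}(Y,Y')|\le e^{-(\theta(t)-\theta(s))/2}\|Y\|_2\|Y'\|_2.$$

*Proof.* The process $G_n(s)/s$ is a reverse martingale with variance at most $1/c$ at $s=c/n$. Doob's inequality and a union bound give (I). Bernstein's inequality bounds the probability in (II) by $2\exp(-x^2/(2+x))$.

By the Markov property, in (III) we may take $Y$ and $Y'$ to be functions of $G_n(s)$ and $G_n(t)$. Expand them in the orthonormal products of the standardized variables $1\{U_i\le s\}$ and $1\{U_i\le t\}$ respectively. Products over different index sets are uncorrelated. By (6), products over the same set of $m\ge1$ indices have correlation $e^{-m(\theta(t)-\theta(s))/2}$. The Cauchy–Schwarz inequality completes the proof. $\square$

*Proof of Theorem 1(I).* Let $Y_k$ be the integral of $K_n\,dJ\,dQ$ over $\mathcal N_n\cap\{s\in I_k\}$. By (8),

$$b_n-R_n=\sum_k(Y_k-EY_k)+\iint\big(K_n1_{\mathcal N_n^c}-\kappa_n\big)\,dJ\,dQ.\tag{10}$$

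On $\Omega_n(c)$ we have $G_n=0$ below $1/(cn)$ and $G_n\le2c/n$ on $D$. Thus

$$\begin{aligned}K_n(u,s)&=u_n1\{u\le s\},&&s<1/(cn),\\ K_n(u,s)&\le u_n1\{u\le s\}+2c^2u\,1\{s<u\le2c/n\},&&s\in D.\end{aligned}\tag{11}$$

On the same event, $K_n$ vanishes off $\mathcal N_n$ when $c/n\le s\le1-c/n$. So the last integrand in (10) vanishes unless $s\in D\cup(1-D)$. Recall that $u_n\le2u$, and that in the functional case $u_n=0$ for $u\le1/(n+1)$. By (11), the last term of (10) is at most $C_c\,\varepsilon_n(2c)$ in absolute value on $\Omega_n(c)$. By (4) and Lemma 2(I), it is $\mathcal O_P(r_n)$.

Lemma 2(III) gives $\operatorname{Var}\sum Y_k\le C\sum\|Y_k\|_2^2$. For $(u,s)\in\mathcal N_n$ put $x=|u-s|/\sigma_n(s)$. Since

$$K_n\le\big(|G_n(s)-s|+1/n\big)1\{|G_n(s)-s|\ge|u-s|\}$$

and $1/n\le\sigma_n(s)$, Lemma 2(II) gives $\|K_n(u,s)\|_2\le C\sigma_n(s)e^{-x/4}$.

Divide $\mathcal N_n$ into the layer $x\le1$, numbered $j=0$, and the layers $2^{j-1}<x\le2^j$, $j\ge1$. Put $m_j=\lfloor n/4^j\rfloor$. In a layer $j\ge1$ we have $2^{j-1}\sigma_n(s)<\tau(s)/8$, that is, $n\tau(s)/4^j>16$. Hence in every layer

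$$s\in S_{m_j},\qquad |u-s|\le\sigma_{m_j}(s),\qquad \sigma_n(s)\le\sigma_{m_j}(s).$$

Summing over the nonempty layers and using Minkowski's inequality twice, we obtain

$$\Big(\sum_k\|Y_k\|_2^2\Big)^{1/2}\le C\sum_je^{-2^j/8}v_{m_j}\le r_n\sum_jC^{j+1}e^{-2^j/8}=\mathcal O(r_n).$$

Chebyshev's inequality finishes the proof. $\square$

The converses use mixed second differences, which annihilate every additive statistic. Splitting the sample and randomizing signs is borrowed from the theory of $U$-statistics [4], [5]. We resample in a way that keeps the empirical distribution functions ordered on prescribed intervals.

Let $H_l$ be finitely many disjoint subintervals of $(0,1)$, possibly depending on $n$. Cut each, from left to right, into three nondegenerate intervals $H_l^-,H_l^0,H_l^+$, and put $p_l=|H_l^-|/(|H_l^-|+|H_l^+|)$. Draw two independent groups of uniform points, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Delete the points in each $H_l^-\cup H_l^+$, and let $M_{ql}$ be the number deleted there from group $q$. Let $\mathcal G$ be the $\sigma$-field generated by the retained points and the $M_{ql}$.

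Given $\mathcal G$, take independent variables $N_{ql}^0,N_{ql}^1$, binomial with parameters $M_{ql},p_l$, and $A_{qli}^\pm$, uniform on $H_l^\pm$. For $a\in\{0,1\}$, version $a$ of group $q$ consists of its retained points and, for every $l$, the points

$$A_{qli}^-\quad(1\le i\le N_{ql}^a),\qquad A_{qli}^+\quad(N_{ql}^a<i\le M_{ql}).$$

Let $G^{ab}$ be the empirical distribution function of version $a$ of the first group joined with version $b$ of the second. Each $G^{ab}$ is distributed as $G_n$. Their four values at $s$ are $t$, $t+x$, $t+y$, $t+x+y$, where

$$t=\min_{a,b}G^{ab}(s),\qquad x=|G^{10}(s)-G^{00}(s)|,\qquad y=|G^{01}(s)-G^{00}(s)|.$$

Put

$$T(u,s)=\big(\min\{x,\,y,\,u_n-t,\,t+x+y-u_n\}\big)_+,\qquad \Delta_l=\int_{H_l}\!\int T(u,s)\,dJ(u)\,dQ(s).$$

**LEMMA 3.** *If (3) holds, then $(\sum_l\Delta_l^2)^{1/2}=\mathcal O_P(r_n)$.*

*Proof.* Let $Z^{ab}$ be the left side of (3) for the four samples. Then

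$$\Delta=Z^{11}-Z^{10}-Z^{01}+Z^{00}=\mathcal O_P(r_n).$$

Additive statistics cancel in this expression, so $\Delta$ is also the mixed difference of $R_n$.

Outside $\bigcup H_l$ the four distribution functions agree. On $H_l$, changing the version of group $q$ moves them in one direction only, given by $\epsilon_{ql}=\operatorname{sgn}(N_{ql}^1-N_{ql}^0)$. For both $\phi(z)=(z-u_n)_+$ and $\phi(z)=(u_n-z)_+$ we have

$$\phi(t+x+y)-\phi(t+x)-\phi(t+y)+\phi(t)=T.$$

Hence (8) gives $\Delta=-\sum_l\epsilon_{1l}\epsilon_{2l}\Delta_l$. Also, $\Delta_l=0$ if $\epsilon_{1l}\epsilon_{2l}=0$.

Interchanging $N_{1l}^0$ and $N_{1l}^1$ for any set of indices preserves the joint law, preserves all $\Delta_l$, and reverses the corresponding signs. Thus $\Delta$ is distributed as $\sum\epsilon_l\Delta_l$, with independent symmetric signs $\epsilon_l$ independent of the $\Delta_l$. The Paley–Zygmund inequality, applied given the $\Delta_l$, shows that

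$$P\Big(\sum\Delta_l^2>2z^2\Big)\le12\,P(|\Delta|>z),\qquad z>0.\qquad\square$$

**LEMMA 4.** *If (3) holds, then for all fixed integers $j\ge1$ and $c\ge2$*

$$|c_{n,j+1}-c_{nj}|\,dQ(D)+|c_{n,n-j+1}-c_{n,n-j}|\,dQ(1-D)=\mathcal O(r_n).$$

*Proof.* In both cases of (1),

$$c_{n,j+1}-c_{nj}=\int\Big(\frac1n-\Big|u_n-\frac jn\Big|\Big)_+dJ(u).\tag{12}$$

Use a single interval, with $H^-=[1/(2cn),1/(cn))$, $H^0=D$ and $H^+=(c/n,2c/n]$. Consider the event that exactly $j-1$ points lie below $H^-$, none lies in $D$, and $M_q=1$, $N_q^0=0$, $N_q^1=1$ for $q=1,2$. By the Poisson limit theorem its probability has a positive limit.

On this event, $x$ and $y$ are both nonzero precisely on an interval containing $D$. There $x=y=1/n$ and $t=(j-1)/n$, so $T$ is the integrand in (12). Hence $|\Delta_1|\ge|c_{n,j+1}-c_{nj}|\,dQ(D)$, and Lemma 3 applies. The other endpoint is symmetric. $\square$

*Proof of Theorem 1(II).* By part (I), it suffices to deduce (4) from (3). For the score $J_2$ we have $v_n=\mathcal O(1/n)$, and $\varepsilon_n(c)=0$ for large $n$. Part (I) shows that it satisfies (3) with the rate $1/n$. Since $L_n$ is linear in $J$, while $v_n$ and $\varepsilon_n$ are subadditive, we may assume that $J=J_1$.

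We first treat $\varepsilon_n(c)$. Put $n'=cn$, so that $D=[1/n',c^2/n']$. For $u\in D'$ we have

$$u\le2u_{n'}=2\sum_{j=1}^{c^2}j\Big(\frac1{n'}-\Big|u_{n'}-\frac j{n'}\Big|\Big)_+.$$

As $J$ is monotone near $0$, (12) gives for large $n$

$$\int_{D'}\tau\,|dJ|\le2\sum_{j=1}^{c^2}j\,|c_{n',j+1}-c_{n'j}|.$$

Apply Lemma 4 with $n'$ and $c^2$ in place of $n$ and $c$, and argue symmetrically at $1$. This yields $\varepsilon_n(c)=\mathcal O(r_{n'})=\mathcal O(r_n)$.

We turn to $v_n$. By compactness there is $\eta>0$ such that $J$ is monotone on each subinterval of $(0,1)$ of length at most $5\eta$. Fix an integer $m\ge1/\eta$ and put

$$H_l^0=\{s:l/m\le\theta(s)<(l+1)/m\},\qquad H_l^\pm=H_{l\pm1}^0.$$

Then $|H_l|\le\eta$. Use those $l$ in a fixed residue class modulo $3$ for which $n\tau\ge\lambda$ on $H_l^0$. We claim that constants $\lambda\ge4$ and $p>0$ can be chosen so that

$$P\big(T(u,s)\ge\sigma_n(s)\big)\ge p\qquad\text{for }s\in H_l^0,\ |u-s|\le\sigma_n(s).\tag{13}$$

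Put $\Lambda=n\tau(s)$ and $W=E(nG^{00}(s)\mid\mathcal G)$. Then

$$nG^{ab}(s)=W+(N_{1l}^a-p_lM_{1l})+(N_{2l}^b-p_lM_{2l}),\qquad EW=ns,\qquad \operatorname{Var}W\le\Lambda.$$

Since $|H_l^\pm|\asymp\tau(s)$, there is $c_1>0$, depending only on $m$, with $c_1\le p_l\le1-c_1$ and $EM_{ql}\ge2c_1\Lambda$. For large $\lambda$, Chebyshev's inequality shows that with probability at least $1/2$

$$|W-ns|\le2\sqrt\Lambda,\qquad M_{1l},M_{2l}\ge c_1\Lambda.$$

On this event, and for large $\lambda$, the Berry–Esseen theorem bounds below by a positive constant the conditional probability that

$$N_{ql}^0\le p_lM_{ql}-3\sqrt\Lambda,\qquad N_{ql}^1\ge p_lM_{ql}+3\sqrt\Lambda,\qquad q=1,2.$$

When all these inequalities hold,

$$nx,\,ny\ge6\sqrt\Lambda,\qquad nt\le ns-4\sqrt\Lambda,\qquad n(t+x+y)\ge ns+4\sqrt\Lambda.$$

Also $n|u_n-s|\le\sqrt\Lambda+1\le2\sqrt\Lambda$. Hence $T\ge2\sqrt\Lambda/n=2\sigma_n(s)$, which proves (13).

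Let $a_l'$ be the integral defining $a_{nk}$, taken over $H_l^0$ instead of $I_k\cap S_n$, and let $\bar\Delta_l=\int_{H_l^0}\int T\,|dJ|\,dQ$. A variable with values in $[0,1]$ and mean at least $p$ is at least $p/2$ with probability at least $p/2$. Applying this to the weighted average of the indicators in (13) gives $P(\bar\Delta_l\ge pa_l'/2)\ge p/2$. Applying it again, with weights proportional to $(a_l')^2$, gives

$$P\Big(\sum\bar\Delta_l^2\ge\frac{p^3}{16}\sum(a_l')^2\Big)\ge\frac p4.\tag{14}$$

With probability tending to one, all four $G^{ab}$ are uniformly within $\eta$ of the identity. For large $n$, the conditions $s\in H_l$ and $T(u,s)>0$ then place $u$ in the open $2\eta$-neighbourhood of $H_l$, where $dJ$ has one sign. So $|\Delta_l|\ge\bar\Delta_l$ for all $l$ simultaneously. By (14) and Lemma 3, $\sum(a_l')^2=\mathcal O(r_n^2)$ for each of the three residue classes.

Each $I_k$ consists of $m$ intervals $H_l^0$. The points of $S_n$ not yet covered satisfy $4\le n\tau(s)\le e\lambda$. For such $s$ we have $\sigma_n(s)\le\tau(s)/2\le C\tau(u)$ whenever $|u-s|\le\sigma_n(s)$. Their contribution to $v_n$ is therefore at most $C\varepsilon_n(c)$, with a fixed $c\ge9\lambda$. Thus $v_n=\mathcal O(r_n)$. $\square$

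*Proof of Theorem 2(I).* Put $k_n(s)=\int K_n(u,s)J'(u)\,du$ and $\delta_n(s)=|G_n(s)-s|$. On $\Omega_n(c)$, relations (7), (9), (11) and (A4) give

$$|k_n(s)|\le\begin{cases}C_c\,\tau(s)^2g(s),&s\notin[c/n,1-c/n],\\ Cg(s)\big(\delta_n(s)^2+\delta_n(s)/n\big),&s\in[c/n,1-c/n].\end{cases}\tag{15}$$

In both ranges $E\big(|k_n(s)|1_{\Omega_n(c)}\big)\le C_c\,\tau(s)g(s)/n$. Integrate with respect to $dQ$, and use (8), Markov's inequality and Lemma 2(I). $\square$

From now on (A4) and (A5) are assumed. Put $\xi_n(s)=\sqrt n\,(G_n(s)-s)$ and

$$\zeta_n=\sum_k\alpha_k\min\{ne^{-|k|},(ne^{-|k|})^{-1/5}\}.$$

We use the weighted approximation of Csörgő, Csörgő, Horváth and Mason [3, Section 2]. On a suitable probability space there are Brownian bridges $B_n$ such that, for every $\lambda>0$ and $0\le\gamma<1/4$,

$$\sup_{\lambda/n\le s\le1-\lambda/n}\frac{n^\gamma|\xi_n(s)-B_n(s)|}{\tau(s)^{1/2-\gamma}}=\mathcal O_P(1).\tag{16}$$

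**LEMMA 5.** *If $\zeta_n<\infty$, then*

$$n(R_n-d_n)=-\frac12\int\xi_n^2\,d\nu_n+\mathcal O_P(\zeta_n)=-\frac12\int B_n^2\,d\nu_n+\mathcal O_P(\zeta_n).\tag{17}$$

*Proof.* On $\Omega_n(c)$ and for $c/n\le s\le1-c/n$, relations (7), (9) and (A5) yield

$$\Big|k_n(s)-\frac12J'(s)\delta_n(s)^2\Big|\le Cg(s)\Big(\frac{\delta_n(s)^3}{\tau(s)}+\frac{\delta_n(s)}n\Big).$$

By Lemma 2(II), the right side has mean at most $Cn^{-1}\tau g\,(n\tau)^{-1/2}$. The $dQ$-integral of this bound over the stated range is at most $C\zeta_n/n$.

By (15), the remaining $s$ contribute at most $C_c\zeta_n$ to $n\int|k_n|\,dQ$. Their contribution to $\int\xi_n^2\,|d\nu_n|$ has mean at most $C_c\zeta_n$. This proves the first equality.

Taking $\gamma=1/5$ in (16), we get

$$\int|\xi_n^2-B_n^2|\,|d\nu_n|\le\mathcal O_P(1)\int\tau^{1/2}(n\tau)^{-1/5}\big(|\xi_n|+|B_n|\big)\,|d\nu_n|.\tag{18}$$

The last integral has mean at most $C\zeta_n$, which proves the second equality. $\square$

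*Proof of Theorem 2(II) and (III).* Let $f_s=1_{(0,s]}-s\in L^2(0,1)$, so that $\langle f_s,f_t\rangle=\min\{s,t\}-st$. Let $\lambda_{nj}$ be the eigenvalues of the trace class operator $\mathcal A_n=\int f_s\otimes f_s\,d\nu_n(s)$. Then

$$\sum_j\lambda_{nj}=\int\tau\,d\nu_n,\qquad \sum_j\lambda_{nj}^2=2V_n^2.$$

A Brownian bridge is the Wiener integral of $f_s$. Hence, for independent bridges $B,B'$ and independent standard normal variables $Z_j,Z_j'$,

$$\int B^2\,d\nu_n\overset d=\sum_j\lambda_{nj}Z_j^2,\qquad \int BB'\,d\nu_n\overset d=\sum_j\lambda_{nj}Z_jZ_j'.\tag{19}$$

In (II), the sequence $\rho_n=nr_n$ is regularly varying with an index $\omega\in[0,1)$. Potter's bounds give $\rho_m/\rho_n\le C(n/m)^{1/10}$ for $m\le n$, and $\rho_m/\rho_n\le C(m/n)^{(1+\omega)/2}$ for $m\ge n$. Summing two geometric series, we see that

$$\alpha_k=\mathcal O\big(\rho_{\lceil e^{|k|}\rceil}\big)\tag{20}$$

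implies $\zeta_n=\mathcal O(\rho_n)$. Condition (5) is equivalent to (20) together with $V_n=\mathcal O(\rho_n)$. Under (5), relations (17) and (19) therefore give $nR_n-\beta_n=\mathcal O_P(\rho_n)$, and (3) follows.

Conversely, assume (3). By (A5) there are $c_0>0$ and, for large negative $k$, points $s_k\in I_k$ with $|J'(s_k)|\ge2c_0g(s_k)$. Fix a large integer $j$ and put $n=\lfloor j/s_k\rfloor$. All points of $[\frac{j-1}n,\frac{j+1}n]$ lie within $4s_k/j$ of $s_k$. If $j$ is large enough, (A5) shows that on this interval $J'$ has one sign and $|J'|\ge c_0g(s_k)$. By (12),

$$|c_{n,j+1}-c_{nj}|\ge\frac{c_0\,g(s_k)}{n(n+1)}.$$

Moreover $n\asymp e^{|k|}$, and $I_k\subset D$ for a fixed $c$. Lemma 4 now gives

$$\alpha_k\le Cn^{-1}g(s_k)\,dQ(D)=\mathcal O(\rho_n).$$

Positive $k$ are symmetric. So (20) holds and $\zeta_n=\mathcal O(\rho_n)$.

Next take four independent uniform samples of sizes $n_1,n_1,n_2,n_2$, with empirical processes $\xi^{(1)},\dots,\xi^{(4)}$. Join either of the first two with either of the last two, and form the mixed difference of the four resulting statistics. By (3) and the first equality in (17),

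$$\frac{\sqrt{n_1n_2}}n\int\big(\xi^{(1)}-\xi^{(2)}\big)\big(\xi^{(3)}-\xi^{(4)}\big)\,d\nu_n=\mathcal O_P(\rho_n).$$

Apply (16), with $\lambda=1/3$, independently to the four samples. As in (18), replacing the empirical processes one at a time by their bridges costs $\mathcal O_P(\zeta_n)$. Thus $\int BB'\,d\nu_n=\mathcal O_P(\rho_n)$. By (19), this variable has second moment $2V_n^2$ and fourth moment at most $9(2V_n^2)^2$. The Paley–Zygmund inequality yields $V_n=\mathcal O(\rho_n)$, and (II) is proved.

In (III) we have $\zeta_n=\mathcal O(1)$. For any choice of $s_k\in I_k$, the Gram matrix of the unit vectors $f_{s_k}/\sqrt{\tau(s_k)}$ has row sums bounded by an absolute constant, by (6). Therefore, for $h\in L^2(0,1)$,

$$|\langle\mathcal A_nh,h\rangle|\le\sum_k\alpha_k\sup_{s\in I_k}\frac{\langle f_s,h\rangle^2}{\tau(s)}\le C\,\|h\|^2\sup_k\alpha_k.$$

So the $\lambda_{nj}$ are uniformly bounded, and $\sum_j|\lambda_{nj}|^3/V_n^3\le C/V_n\to0$. By Lyapunov's theorem,

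$$\frac1{2V_n}\sum_j\lambda_{nj}(Z_j^2-1)\to N(0,1)\quad\text{in distribution}.$$

Together with (17) and (19), this proves (III). $\square$
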